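# One Threshold and One Diagonal: A Short Proof of the Tightest Linear Bounds for MaxPool

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness verifiers often replace a non-linear neuron by two linear bounds, and the volume between the bounds measures the precision lost. Xiao et al. showed that their Ti-Lin bounds minimize this volume for MaxPool over every box. Their upper bound has four cases, and they prove soundness and optimality separately in each. We give a shorter, self-contained proof of the full theorem. The four cases are one formula with one threshold. Soundness then takes one chain of inequalities, and optimality takes two evaluations, at the ends of the same diagonal in every case. As a by-product, we determine all optimal upper bounds on a box of positive volume. They form a segment whose endpoints are Ti-Lin and MaxLin.

## 1. Introduction

To certify that a classifier withstands small perturbations, a verifier must bound its outputs over a whole region of inputs. A common method encloses each non-linear neuron between two affine functions and propagates these through the network [1, 6]. For MaxPool, the neuron is $\max\{x_1,\dots,x_n\}$ with $x_q\in[l_q,u_q]$.

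Xiao et al. [7] gave explicit bounds for this neuron, called Ti-Lin, and proved that no sound pair of affine bounds encloses less volume. Their soundness proof branches on the relative position of the intervals, and again on the coordinate that attains the maximum. Their optimality proof then goes through the four positions a second time.

Neither argument needs to branch. Order the inputs so that $u_1\ge\dots\ge u_n$, write $x_q=(1-s_q)l_q+s_qu_q$ with $s_q\in[0,1]$, and let $z^+=\max\{z,0\}$. In all four cases, the Ti-Lin upper bound is

$$
b+\sum_q s_q(u_q-b)^+,\qquad b=\max\{l_1,l_2,u_3\}.
$$

This is at least $x_q$ because $b\ge l_q$. It equals the MaxPool function at the opposite vertices $(u_1,l_2,\dots,l_n)$ and $(l_1,u_2,\dots,u_n)$. The mean of an affine function over a box is its mean over two opposite vertices, so no upper bound has a smaller integral.

The complete proof is in Appendices A.1–A.3. It uses no outside lemma, and it allows ties and intervals of length zero.

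## 2. Related work

**Linear relaxations of MaxPool.** DeepPoly [6], CNN-Cert [1] and 3DCertify [3] all supply linear bounds for MaxPool. CNN-Cert uses the plane $\gamma+\sum_q s_q(u_q-\gamma)$ for a particular threshold $\gamma$, and proves it sound in three cases, according to the sign of $\sum_qs_q-1$. As we recall it, the relaxation of Ostrovsky, Barrett and Katz [4] already uses such planes with negative slopes cut off at zero. These planes also arise by taking chords in the classical inequality $\max_qx_q\le t+\sum_q(x_q-t)^+$, used by Lai and Robbins [2]. We claim no novelty for this family or for its soundness.

**Proofs of tightness.** Volume is an established objective for linear bounds; see, for example, LinSyn [5]. The only earlier proof of the Ti-Lin theorem that we know is the one in [7]. We keep three of its ideas: the reduction to the center of the box, the use of opposite vertices, and the argument for the lower bound. Our contribution is to recognize Ti-Lin as a single threshold plane and to certify it with a single diagonal. MaxLin [8] gives a different upper bound, designed to be optimal for a ReLU layer and a MaxPool layer taken together.

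## 3. Preliminaries

### 3.1. The input region

Let $B=\prod_{q=1}^n[l_q,u_q]$, where $l_q\le u_q$, and let $f(\boldsymbol x)=\max_qx_q$. Write $\boldsymbol m=(\boldsymbol l+\boldsymbol u)/2$ for the center of $B$, and $l_{\max}=\max_ql_q$. We number the inputs so that

$$
u_1\ge u_2\ge\dots\ge u_n,
$$

breaking ties arbitrarily. The indices $i,j,k$ of [7] thus become $1,2,3$. We allow any $n\ge2$, with $u_3=-\infty$ when $n=2$.

Every $\boldsymbol x\in B$ can be written as

$$
x_q=(1-s_q)l_q+s_qu_q,\qquad \boldsymbol s\in[0,1]^n. \tag{1}
$$

If $l_q=u_q$, any choice of $s_q$ is allowed.

### 3.2. Linear approximation

**Definition 1 (Linear bounds).** An affine function $U$ is an *upper linear bound* for $f$ if $U\ge f$ on $B$. An affine function $L$ is a *lower linear bound* if $L\le f$ on $B$. These inequalities are called *soundness*.

## 4. Ti-Lin as a single threshold plane

### 4.1. Linear approximation for MaxPool

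We first state the bounds in their original four-case form.

**Theorem 1 (Soundness; [7, Theorem 1]).** *Let $L(\boldsymbol x)=x_r$, where $r$ is any index maximizing $m_r$. Let*

$$
U(\boldsymbol x)=b+\sum_qa_q(x_q-l_q),
$$

*where $a_q=0$ for $q\ge3$ and the other coefficients are as follows.*

| Case | Condition | $b$ | $a_1$ | $a_2$ |
|---|---|---|---|---|
| 1 | $l_1=l_{\max}$ and $l_1\ge u_2$ | $l_1$ | $1$ | $0$ |
| 2 | $l_1=l_{\max}$ and $u_2>l_1\ge u_3$ | $l_1$ | $1$ | $\frac{u_2-l_1}{u_2-l_2}$ |
| 3 | $l_2=l_{\max}>l_1$ and $l_2\ge u_3$ | $l_2$ | $\frac{u_1-l_2}{u_1-l_1}$ | $1$ |
| 4 | otherwise | $u_3$ | $\frac{u_1-u_3}{u_1-l_1}$ | $\frac{u_2-u_3}{u_2-l_2}$ |

*Then $L\le f\le U$ on $B$.*

The proof is in Appendix A.1.

### 4.2. Neuron-wise tightest property

**Definition 2 (Neuron-wise tightest [7]).** A pair of linear bounds $(L,U)$ is *neuron-wise tightest* if it minimizes $\int_B(U-L)\,d\boldsymbol x$ among all such pairs.

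The two bounds are chosen independently. So this means that $U$ minimizes $\int_BU$ and $L$ maximizes $\int_BL$, and we also apply the term to each bound separately.

**Theorem 2 (Reduction to the center; cf. [7, Theorem 2]).** *Every affine function $h$ satisfies $\int_Bh=\operatorname{vol}(B)\,h(\boldsymbol m)$. Hence, whatever function is being bounded, an upper linear bound with the least value at $\boldsymbol m$ is neuron-wise tightest, and so is a lower linear bound with the greatest value there.*

The main theorem is the following.

**Theorem 3 (Tightness; [7, Theorem 3]).** *For every box $B$, the pair $(L,U)$ of Theorem 1 is neuron-wise tightest.*

The proofs are in Appendices A.2 and A.3.

As an example, take a $2\times2$ window with $\boldsymbol l=(2,1,0,0)$ and $\boldsymbol u=(6,5,3,2)$. Then $b=3$ and

$$
U(\boldsymbol x)=3+\tfrac34(x_1-2)+\tfrac12(x_2-1),\qquad L(\boldsymbol x)=x_1.
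$$

At the opposite vertices $(6,1,0,0)$ and $(2,5,3,2)$, the function $f$ equals $6$ and $5$. Every upper linear bound is therefore at least $5.5$ at $\boldsymbol m=(4,3,1.5,1)$. Every lower linear bound is at most $f(\boldsymbol m)=4$ there. The bounds $U$ and $L$ attain these values.

### 4.3. All tightest upper bounds

The same diagonal identifies every optimal upper bound. This result is not needed for Theorem 3. In the coordinates (1), put

$$
U_t(\boldsymbol x)=t+\sum_qs_q(u_q-t)^+.
$$

**Theorem 4.** *Suppose $l_q<u_q$ for all $q$. The neuron-wise tightest upper linear bounds for $f$ are exactly the functions $U_t$ with*

$$
\max\{l_1,l_2,u_3\}\le t\le\max\{l_1,u_2\}.
$$

The proof is in Appendix A.4.

The left endpoint is Ti-Lin. The right endpoint is $x_1$ if $l_1\ge u_2$, and $u_2+\frac{u_1-u_2}{u_1-l_1}(x_1-l_1)$ otherwise. This is the MaxLin upper bound [8, Theorem 1]. The two methods use the same lower bound, so on any given box they enclose the same volume.

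## 5. Comparison with the original proof

| Step | Proof in [7] | Proof here |
|---|---|---|
| Handling the definition | Argument by contradiction to describe Case 4 | One reading of the table, giving (2) |
| Soundness of $U$ | Four cases, three of them split into eight subcases in total | One chain, (4) |
| Reduction to the center | Integration in coordinates | One reflection |
| Optimality of $U$ | Four cases, using the center or one of two diagonals | One diagonal, (5) |

The four cases appear in our proof only where we translate the original definition into one formula.

## 6. Conclusion

The Ti-Lin upper bound is the threshold plane at $\max\{l_1,l_2,u_3\}$. It is sound because this threshold is at least every lower endpoint. It is tightest because it touches MaxPool at both ends of one diagonal. Raising the threshold as far as $\max\{l_1,u_2\}$ preserves both properties, and on a box of positive volume it produces every other tightest upper bound.

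## Appendix

### A.1. Proof of Theorem 1

**One formula.** For $q\ge3$ we have $l_q\le u_q\le u_3$. So one of Cases 1–3 applies exactly when $\max\{l_1,l_2\}\ge u_3$, and Case 4 applies exactly when $u_3>\max\{l_1,l_2\}$. Each denominator in the table is thus positive in the case where it is used, and the table reads

$$
b=\max\{l_1,l_2,u_3\},\qquad a_q(u_q-l_q)=(u_q-b)^+\quad\text{for all }q. \tag{2}
$$

For the signs in the second identity, note that $u_3\le b\le u_1$ always, while $b\ge u_2$ in Case 1 and $b\le u_2$ in the other cases. Since $x_q-l_q=s_q(u_q-l_q)$, we obtain

$$
U(\boldsymbol x)=b+\sum_qs_q(u_q-b)^+. \tag{3}
$$

**Upper linear bound.** Every $l_q$ is at most $b$, and every term of the sum in (3) is non-negative. Hence, for each $q$,

$$
x_q=(1-s_q)l_q+s_qu_q\;\le\; b+s_q(u_q-b)\;\le\; U(\boldsymbol x). \tag{4}
$$

Taking the maximum over $q$ gives $f\le U$.

**Lower linear bound.** We have $L(\boldsymbol x)=x_r\le f(\boldsymbol x)$. ∎

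### A.2. Proof of Theorem 2

The reflection $\boldsymbol x\mapsto2\boldsymbol m-\boldsymbol x$ maps $B$ onto itself and preserves volume. Integrating $h(\boldsymbol x)+h(2\boldsymbol m-\boldsymbol x)=2h(\boldsymbol m)$ over $B$ gives $\int_Bh=\operatorname{vol}(B)\,h(\boldsymbol m)$. ∎

### A.3. Proof of Theorem 3

**Upper linear bound.** Consider the vertices

$$
\boldsymbol v=(u_1,l_2,\dots,l_n),\qquad \boldsymbol w=(l_1,u_2,\dots,u_n).
$$

Their midpoint is $\boldsymbol m$, and they correspond to $\boldsymbol s=(1,0,\dots,0)$ and $\boldsymbol s=(0,1,\dots,1)$. The terms of (3) with $q\ge3$ vanish because $b\ge u_3$. Therefore

$$
\begin{aligned}
U(\boldsymbol v)&=\max\{b,u_1\}=u_1=f(\boldsymbol v),\\
U(\boldsymbol w)&=\max\{b,u_2\}=\max\{l_1,u_2\}=f(\boldsymbol w).
\end{aligned} \tag{5}
$$

Every upper linear bound $U'$ then satisfies

$$
2U'(\boldsymbol m)=U'(\boldsymbol v)+U'(\boldsymbol w)\ge f(\boldsymbol v)+f(\boldsymbol w)=2U(\boldsymbol m). \tag{6}
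$$

**Lower linear bound.** Every lower linear bound $L'$ satisfies $L'(\boldsymbol m)\le f(\boldsymbol m)=m_r=L(\boldsymbol m)$.

By Theorem 2, both bounds are neuron-wise tightest. ∎

### A.4. Proof of Theorem 4

Put $c=\max\{l_1,u_2\}$, so that $b\le c\le u_1$. Since $\operatorname{vol}(B)>0$, Theorem 2 and (6) show that an upper linear bound is tightest exactly when it equals $u_1$ at $\boldsymbol v$ and $c$ at $\boldsymbol w$.

Let $b\le t\le c$. Then $t\ge u_3$ and $\max\{t,u_2\}=c$, so

$$
U_t=t+(u_1-t)s_1+(c-t)s_2. \tag{7}
$$

This function takes the two required values. It is sound by (4) with $t$ in place of $b$, so it is tightest.

Conversely, let $U'=t+\sum_qd_qs_q$ be a tightest upper linear bound. It agrees with $f$ at $\boldsymbol v$ and $\boldsymbol w$.

- For $q\ge2$, raising coordinate $q$ of $\boldsymbol v$ to $u_q$ leaves $f$ unchanged, so soundness gives $d_q\ge0$.
- For $q\ge3$, lowering coordinate $q$ of $\boldsymbol w$ to $l_q$ leaves $f$ unchanged, so soundness gives $d_q\le0$.

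Thus $d_q=0$ for $q\ge3$. The values at $\boldsymbol v$ and $\boldsymbol w$ now give $d_1=u_1-t$ and $d_2=c-t$, and $d_2\ge0$ gives $t\le c$. Finally, soundness at $(l_1,l_2,u_3,\dots,u_n)$ gives $t\ge b$. By (7), $U'=U_t$. ∎
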